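# The Privacy Price of Many Classes: Upper and Lower Bounds for the Last Iterate of DP2DP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP2DP algorithm of Say, Denis and Pinot enforces demographic parity among $K$ classes by noisy gradient descent on Lagrange multipliers. To remain $(\varepsilon,\delta)$-private for any number of iterations, their analysis needs a noise variance proportional to $\sqrt K\log(1/\delta)/\varepsilon^2$. We determine how far this can be improved. Up to logarithmic factors, the right order is $1/\varepsilon$, and with full batches one can take $\delta=0$ although the noise is Gaussian. The main estimate is that a record used $j$ steps before the end has pure privacy loss at most proportional to $(\log K)^2/j$. We construct a sequence of batches that attains this bound up to an absolute constant, so the exponent $2$ is exact.

**Keywords.** Multi-class classification, Demographic parity, Privacy amplification by iteration, Lower bounds.

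## 1 Introduction

A private post-processing method releases a few fitted parameters and discards the trajectory that led to them. The noise it needs therefore depends on how much the last iterate remembers.

**Fair post-processing.** A multi-class classifier can be made to satisfy demographic parity by shifting its scores with Lagrange multipliers (Denis et al., 2024). The DP2DP algorithm (Say et al., 2025) fits these multipliers privately. It smooths the dual objective by a log-sum-exp and runs projected noisy SGD on the box $[0,C_\lambda]^{2K}$.

**Last-iterate privacy.** The privacy theorem for DP2DP applies the result of Altschuler and Talwar (2022). Let $\eta$ be the step size, $\sigma$ the noise level on the averaged gradient, and $n$ the size of each group, and set
$$\varepsilon_0=\frac{C_\lambda}{n\eta\sigma^2}.$$
Their Rényi bound of order $\alpha$ stops growing at a level of order $\alpha\sqrt K\,\varepsilon_0$, where $\sqrt K$ comes from the Euclidean diameter of the box. In the high-privacy regime this gives $\varepsilon\asymp K^{1/4}\sqrt{\varepsilon_0\log(1/\delta)}$.

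**Our contributions.** We prove three results.

1. The unmodified algorithm has $\varepsilon=\tilde O(\varepsilon_0)$ for every number of iterations. With mini-batches this needs a lower bound on the noise. With full batches it holds for $\delta=0$ (Theorem 3.2).
2. A single use of a record costs a factor $O(\log^2K)$ (Theorem 3.1). An explicit sequence of batches costs $\Omega(\log^2K)$, both for a single use and over the whole run (Theorem 4.1).
3. The unmodified algorithm has $\varepsilon+\delta=\Omega(\min\{\varepsilon_0,1\})$, so the first result is optimal up to logarithmic factors (Theorem 4.2).

**Closely Related Work.** Privacy amplification by iteration is due to Feldman et al. (2018). Altschuler and Talwar (2022) made it uniform in time on bounded domains, and Bok et al. (2024) sharpened it to Gaussian differential privacy. Asoodeh and Diaz (2023) and Bravo et al. (2025) relax convexity or smoothness. All these time-uniform bounds involve the Euclidean diameter. The matching lower bound of Altschuler and Talwar assumes that the diameter exceeds the noise accumulated during burn-in. In one dimension this means $\varepsilon_0\gtrsim1$, so it does not conflict with our results.

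Pure privacy is classical for an exact Gibbs sample (McSherry and Talwar, 2007). It is also known for samplers with a corrected output (Mangoubi and Vishnoi, 2021; Lin et al., 2023). Those results do not cover the iterates of DP2DP.

Our proofs borrow three ideas. The case $\tau=0$ of Lemma A.2 is a discrete form of the gradient estimate of Hamilton (1993); see Altschuler and Chewi (2023) for the related Harnack inequalities. We iterate that lemma over increasing truncation levels in the manner of De Giorgi (1957). Theorem 4.2 adapts the biased random walk of Altschuler and Talwar.

## 2 Preliminary on DP2DP & Privacy

**The algorithm.** Let $K\ge2$, $\rho\in[0,1]$ and $\Lambda=[0,C_\lambda]^{2K}$. A record $r$ consists of a group $s\in\{-1,1\}$ and a score vector $\bar p$ in the simplex of $\mathbb R^K$.

DP2DP first releases noisy group frequencies $\bar\pi_s$, whose privacy cost is added by composition. We study the optimization that follows, with $\bar\pi_s$ fixed. The upper bounds hold for all values of $\bar\pi_s$, and the lower bounds use $\bar\pi_s=1/2$.

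For $\lambda=(\lambda^{(1)},\lambda^{(2)})$, put $z=\lambda^{(1)}-\lambda^{(2)}$. For a probability measure $\mu$ on records, define
$$q_r=\mathrm{softmax}\big((\bar\pi_s\bar p-sz)/\beta\big),\qquad d_\mu=\int 2s\,q_r\,d\mu(r).$$
A gradient step on the smoothed objective is
$$\Phi_\mu(\lambda)=\big(\lambda^{(1)}+\eta(d_\mu-\rho\mathbf 1),\ \lambda^{(2)}-\eta(d_\mu+\rho\mathbf 1)\big).$$
Starting from a fixed $\lambda^0\in\Lambda$, the algorithm iterates
$$\lambda^t=\Pi\big(\Phi_{\mu_t}(\lambda^{t-1})+\nu Z_t\big),\qquad \nu=\eta\sigma,\quad Z_t\sim\mathcal N(0,I_{2K}),\tag{1}$$
where $\Pi$ is the projection on $\Lambda$. Only $\lambda^T$ is released. In the notation of Algorithm 1 of Say et al., $\sigma=\sigma_{\rm sgd}/b$, where $b$ is the batch size.

**Batches.** Let $\mu_D$ pick a uniform group and then a uniform record of that group in the dataset $D$. We consider three choices of $\mu_t$.

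- *Sampled batches*, as in DP2DP: $\mu_t$ is the empirical measure of $b$ independent draws from $\mu_D$.
- *Full batches*: $\mu_t=\mu_D$.
- *Prescribed batches*: $\mu_t$ is the empirical measure of $b$ records whose indices are fixed in advance, as in a single pass over the data.

**Privacy.** Two datasets are adjacent if they differ in one record. The algorithm is $(\varepsilon,\delta)$-private if its output laws $P,P'$ on adjacent datasets satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. The *pure privacy loss* between $P$ and $P'$ is
$$\mathcal L=\sup_A\big|\log (P(A)/P'(A))\big|.$$

Because the sampler is stratified, guarantees depend on the smaller group. For sampled and full batches we consider datasets with at least $n$ records per group. Adjacent datasets then satisfy $\mathrm{TV}(\mu_D,\mu_{D'})\le1/n$, even when the modified record changes group.

We write $R=C_\lambda+6\eta+\nu$. This is of order $C_\lambda$ unless a single step is larger than the box. The letter $c$ denotes positive absolute constants.

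## 3 Privacy guarantees

We begin with deterministic sequences of batches.

**Theorem 3.1.** *Let $\eta\le\beta$. Run (1) with two deterministic sequences $(\mu_t)$ and $(\mu_t')$ such that $\mathrm{TV}(\mu_t,\mu'_t)\le1/m$ for all $t$.*

*(a) If the sequences differ only at step $T-j+1$, then*
$$\mathcal L\le\frac{16(\lceil\log_2K\rceil+4)^2}{j}\cdot\frac{R}{m\eta\sigma^2}.$$

*(b) In general, for every $T$,*
$$\mathcal L\le c\,\frac{R}{m\eta\sigma^2}\,\log^2K\,\log\frac{KR}{\nu}.$$

*Proof sketch.* The steps are nonexpansive both in the Euclidean norm and in a norm of $\ell_1$ type. We track how far the log-probability of an output event is from being Lipschitz in the second norm. An entropy inequality shows that $i$ steps halve this defect, while adding $O(R/(i\nu^2))$ to the Lipschitz constant. About $\log K$ halvings, each given $j/\log K$ steps, remove the dimension from the defect. The full proof is in Appendix B. ∎

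The same estimate applies to the algorithm as published.

**Theorem 3.2.** *Let $\eta\le\beta$ and*
$$\varepsilon=c\,\frac{R}{n\eta\sigma^2}\,\log^2K\,\log\frac{KR}{\nu}.$$
*For every $T$, DP2DP with full batches is $(\varepsilon,0)$-private. With sampled batches it is $(\varepsilon,(e^\varepsilon-1)\delta)$-private whenever $\sigma_{\rm sgd}\ge8\sqrt{\log(1+1/\delta)}$.*

**Discussion.** The condition $\eta\le\beta$ includes the range $\eta\le\beta/4$ for which Say et al. prove their theorem in their appendix. For $\varepsilon\le\log2$, and subject to the condition on $\sigma_{\rm sgd}$, the noise that suffices for all $T$ drops
$$\text{from}\quad\eta\sigma^2\asymp\frac{C_\lambda\sqrt K\log(1/\delta)}{n\varepsilon^2}\qquad\text{to}\quad\eta\sigma^2=\tilde O\Big(\frac{C_\lambda}{n\varepsilon}\Big).$$
No assumption is made on the scores.

## 4 Lower bounds

Our main example shows that both logarithms of $K$ in Theorem 3.1 are necessary.

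**Theorem 4.1.** *Let $K\ge8$, $C_\lambda\le1/16$ and $\rho=1/K$. There are parameters $\eta=\beta$, $\sigma$, $b$, $T$ and $\lambda^0$, with $R\le2C_\lambda$ and with $C_\lambda/(b\eta\sigma^2)$ as small as desired, for which both statements below hold with prescribed batches.*

*(a) There are adjacent datasets, processed in a single pass, whose differing record is used at some step $T-j+1$, and*
$$\mathcal L\ge c\,\frac{\log^2K}{j}\cdot\frac{C_\lambda}{b\eta\sigma^2}.$$

*(b) There are adjacent datasets whose differing record occurs at most once in each batch, and*
$$\mathcal L\ge c\,\log^2K\cdot\frac{C_\lambda}{b\eta\sigma^2}.$$

*Proof sketch.* Suitable records make DP2DP translate the multipliers and enforce constraints on their pairwise differences. We arrange the classes in about $\log K$ blocks of geometrically decreasing sizes. A cascade of constraints lets a likelihood-ratio test put $\log K$ times more weight on the smallest block than on the largest. We also quadruple every block about $\log K$ times by averaging it with fresh classes. This keeps the block sums, which carry the signal, while pulling the iterate away from the constraints. The two gains multiply. The full proof is in Appendix C. ∎

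The next bound concerns the original sampling scheme.

**Theorem 4.2.** *Let $\rho=0$, $C_\lambda\le1/16$, $\eta\le C_\lambda/30$, $\beta\le1/(3\log(4nK))$ and $\varepsilon_0\ge10/n$. If DP2DP, with sampled or full batches, is $(\varepsilon,\delta)$-private for every $T$, then*
$$\varepsilon+\delta\ge\min\{\varepsilon_0,1\}/44.$$

**Discussion.** Theorem 3.1(a) with $m=b$ and Theorem 4.1(a) match up to an absolute constant. By Theorem 4.1(b), every time-uniform pure bound that holds for arbitrary batch sequences must contain the factor $\log^2K$. Theorem 4.2 shows that Theorem 3.2 leaves only logarithmic room.

## 5 Perspectives

Two gaps remain. We do not know whether the factor $\log(KR/\nu)$ in Theorem 3.2 is needed. Also, our $\log^2K$ example concerns pure privacy and prescribed batches, so sampled or full batches might allow a smaller dependence on $K$. Extending the analysis to more than two groups would require a substitute for Lemma A.1.

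## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. Preprint, 2023.
- J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.
- M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.
- L. Bregman. The method of successive projection for finding a common point of convex sets. Soviet Math. Doklady, 1965.
- E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino, 1957.
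- C. Denis, R. Elie, M. Hebiri and F. Hu. Fairness guarantees in multi-class classification with demographic parity. JMLR, 2024.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- R. Hamilton. A matrix Harnack estimate for the heat equation. Comm. Anal. Geom., 1993.
- Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. Ann. Probab., 2007.
- Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg and Z. Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. arXiv:2310.14661, 2023.
- O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. arXiv:2111.04089, 2021.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- L. Say, C. Denis and R. Pinot. Fairness meets privacy: integrating differential privacy and demographic parity in multi-class classification. arXiv:2511.18876, 2025.

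---

# APPENDIX

## ORGANIZATION OF THE APPENDIX

Appendix A proves two lemmas. Appendix B derives the upper bounds from them. Appendix C contains the two examples.

## A TECHNICAL LEMMAS

Write $|\cdot|$ for the Euclidean norm. On $\mathbb R^{2K}$ we also use the dual pair of norms
$$\|u\|=\sum_k\max\{|u^{(1)}_k|,|u^{(2)}_k|\},\qquad\|v\|_*=\max_k\big(|v^{(1)}_k|+|v^{(2)}_k|\big)\le\sqrt2\,|v|.$$
Let $B_*$ be the unit ball of $\|\cdot\|_*$, and let $\Lambda^+=[-3\eta,C_\lambda+3\eta]^{2K}$. For $x,y\in\Lambda^+$,
$$|x-y|^2\le2R\|x-y\|,\qquad\|x-y\|\le KR.\tag{2}$$

**Lemma A.1.** *If $\eta\le\beta$, the map $\Phi_\mu\circ\Pi$ takes values in $\Lambda^+$ and is nonexpansive for both $|\cdot|$ and $\|\cdot\|$. Moreover, $\|\Phi_\mu(\lambda)-\Phi_{\mu'}(\lambda)\|\le4\eta\,\mathrm{TV}(\mu,\mu')$.*

*Proof.* A gradient step moves each coordinate by at most $\eta(2+\rho)\le3\eta$. The projection is 1-Lipschitz in each coordinate, so it is nonexpansive for both norms.

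The map $\Phi_\mu$ translates $\lambda^{(1)}+\lambda^{(2)}$ and sends $z$ to $z+2\eta d_\mu$. The Jacobian of the latter map is
$$I-\frac{4\eta}{\beta}\int\big(\mathrm{diag}(q_r)-q_rq_r^\top\big)\,d\mu(r).$$
This matrix is symmetric with unit row sums. Its entries are nonnegative because $q(1-q)\le1/4$. It is therefore doubly stochastic, and so contracts $\ell_1$ and $\ell_2$. Nonexpansiveness follows from the identities
$$2\|u\|=\|u^{(1)}-u^{(2)}\|_1+\|u^{(1)}+u^{(2)}\|_1,\qquad 2|u|^2=|u^{(1)}-u^{(2)}|^2+|u^{(1)}+u^{(2)}|^2.$$
The last claim holds because $\|2sq_r-2s'q_{r'}\|_1\le4$. ∎

For a bounded measurable function $\psi$, define
$$S\psi(x)=\log\mathbb E\,e^{\psi(x+\nu Z)}.$$
This function is smooth and has a bounded gradient. The operator $S$ is monotone and commutes with translations and with adding constants. Hence it preserves Lipschitz bounds in any norm.

**Lemma A.2.** *Let $\psi_0$ be bounded and measurable, with $\psi_0(x)-\psi_0(y)\le\tau\|x-y\|+E$ for all $x,y$. Let $G_1,G_2,\dots$ be nonexpansive for both norms. Put $V_1=S\psi_0$ and $V_{i+1}=S(V_i\circ G_i)$. Then the Euclidean distance $D_i(x)$ from $\nabla V_i(x)$ to $\tau B_*$ satisfies*
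$$D_i(x)^2\le\frac{2E}{i\nu^2}.$$

*Proof.* Let $\bar\psi_0(x)=\sup_y\{\psi_0(y)-\tau\|x-y\|\}$, and define $\bar V_i$ from $\bar\psi_0$ by the same recursion. These functions are $\tau$-Lipschitz for $\|\cdot\|$. Since $0\le\bar\psi_0-\psi_0\le E$, we have $0\le\bar V_i-V_i\le E$. It therefore suffices to prove
$$\bar V_i-V_i\ge i\nu^2D_i^2/2.\tag{3}$$

Consider one step, $V=S\psi$ and $\bar V=S\bar\psi$, and fix $x$. Let $Y$ have the law $Q$ with density $e^{\psi-V(x)}$ with respect to $\mathcal N(x,\nu^2I)$. Then $\mathbb E_Q[Y-x]=\nu^2\nabla V(x)$. For any vector $\theta$, a Gaussian change of measure and Jensen's inequality give
$$\begin{aligned}\bar V(x+\nu^2\theta)&=V(x)+\log\mathbb E_Q\exp\Big((\bar\psi-\psi)(Y)+\langle\theta,Y-x\rangle-\tfrac{\nu^2}2|\theta|^2\Big)\\&\ge V(x)+\mathbb E_Q(\bar\psi-\psi)(Y)+\nu^2\Big(\langle\theta,\nabla V(x)\rangle-\tfrac12|\theta|^2\Big).\end{aligned}$$
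The left side is at most $\bar V(x)+\nu^2\tau\|\theta\|$. Let $v_0$ be the point of $\tau B_*$ nearest to $\nabla V(x)$, and choose $\theta=\nabla V(x)-v_0$. Then $\tau\|\theta\|=\langle\theta,v_0\rangle$, so
$$(\bar V-V)(x)\ge\mathbb E_Q(\bar\psi-\psi)(Y)+\tfrac{\nu^2}2\,\mathrm{dist}(\nabla V(x),\tau B_*)^2.\tag{4}$$
This proves (3) for $i=1$.

For the induction, take $\psi=V_i\circ G_i$, which is Lipschitz. Let $J$ be the Jacobian of $G_i$, defined almost everywhere. Then
$$\nabla V_{i+1}(x)=\mathbb E_Q\big[J(Y)^\top\nabla V_i(G_i(Y))\big].$$
The matrix $J^\top$ is a Euclidean contraction and maps $B_*$ into itself. It therefore cannot increase the distance to $\tau B_*$. By convexity of the squared distance,
$$D_{i+1}(x)^2\le\mathbb E_Q\,D_i(G_i(Y))^2.$$
By (3) at index $i$, the expectation in (4) is then at least $i\nu^2D_{i+1}(x)^2/2$. This gives (3) at index $i+1$. ∎

## B DETAILS ON THE PRIVACY ANALYSIS

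### B.1 Proof Outline

Let $f$ be a measurable function on $\Lambda$ with values in a compact subset of $(0,\infty)$. Put $G_j=\Phi_{\mu_{T-j+1}}\circ\Pi$ and
$$U_1=S(\log f\circ\Pi),\qquad U_{j+1}=S(U_j\circ G_j).$$
For deterministic batches,
$$\mathbb E[f(\lambda^T)\mid\lambda^{t-1}]=\exp U_{T-t+1}\big(\Phi_{\mu_t}(\lambda^{t-1})\big).\tag{5}$$
Let $\kappa_j$ be the supremum of $\|\nabla U_j\|_*$ on $\Lambda^+$, over all such $f$ and all batch sequences. We bound $\kappa_j$ and then change the batches one at a time.

**Proposition B.1.** *Let $\eta\le\beta$ and $L=\lceil\log_2K\rceil$. Then*
$$\kappa_j\le\frac{4(L+4)^2R}{j\nu^2},\qquad\sum_{j\ge1}\kappa_j\le c\,\frac R{\nu^2}\log^2K\,\log\frac{KR}\nu.$$

*Proof.* Define the defect
$$E_j(\tau)=\sup_{x,y\in\Lambda^+}\{U_j(x)-U_j(y)-\tau\|x-y\|\}.$$
By Lemma A.1, the function $U_j\circ G_j$ satisfies the hypothesis of Lemma A.2 with $E=E_j(\tau)$. Hence
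$$\mathrm{dist}(\nabla U_{j+i},\tau B_*)\le\sqrt{2E_j(\tau)/(i\nu^2)}.\tag{6}$$
Integrating along a segment and using (2), we get for $x,y\in\Lambda^+$
$$U_{j+i}(x)-U_{j+i}(y)\le\tau\|x-y\|+\sqrt{\frac{4R\,E_j(\tau)\,\|x-y\|}{i\nu^2}}.\tag{7}$$

*Step 1: the last iteration.* Let $x\in\Lambda^+$ and $Y\sim\mathcal N(x,\nu^2I)$. For each coordinate $k$,
$$\big|\mathbb E[Y_k-x_k\mid\Pi Y]\big|\le R.$$
This is immediate if the coordinate is not clipped. If it is clipped, it follows from the bound $0\le\mathbb E[Z\mid Z\ge a]\le a_++1$ for a standard normal $Z$.

Now $\nabla U_1(x)$ is an average of $\mathbb E[Y-x\mid\Pi Y]/\nu^2$ with weights proportional to $f(\Pi Y)$. Thus $\kappa_1\le2R/\nu^2$. The recursion does not increase Lipschitz constants, so $\kappa_j\le2R/\nu^2$ for all $j$.

*Step 2: the oscillation.* Step 1 and (2) give $E_1(0)\le2KR^2/\nu^2$. By (7) and (2),
$$E_{2j}(0)\le\sqrt{4KR^2E_j(0)/(j\nu^2)}.$$
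By induction, $E_j(0)\le16KR^2/(j\nu^2)$ when $j$ is a power of two. Since $E_j(0)$ is nonincreasing in $j$,
$$E_j(0)\le32KR^2/(j\nu^2)\quad\text{for all }j.\tag{8}$$

*Step 3: halving the defect.* Applying the arithmetic-geometric mean inequality in (7) gives
$$E_{j+i}\Big(\tau+\frac{2R}{i\nu^2}\Big)\le\frac12E_j(\tau).\tag{9}$$
For $j<L+2$, the first claim follows from Step 1. Otherwise let $i=\lfloor j/(L+2)\rfloor$, so that $i\ge j/(2L+4)$. Start from (8) at index $i$ and apply (9) $L$ times. This gives
$$E_{(L+1)i}\Big(\frac{2RL}{i\nu^2}\Big)\le\frac{32R^2}{i\nu^2}.$$
At least $i$ steps remain before index $j$, so (6) yields
$$\|\nabla U_j\|_*\le\frac{(2L+8\sqrt2)R}{i\nu^2}\le\frac{4(L+4)^2R}{j\nu^2}.$$

*Step 4: summation.* Let $j_0=\lceil32KR^2/\nu^2\rceil$. By (8), $E_{j_0}(0)\le1$ for every $f$. So the $j_0$-step output laws from any two points of $\Lambda^+$ dominate each other up to a factor $e$. Their total variation distance is thus at most $1-1/e<2/3$.

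Consequently, the oscillation of $e^{U_j}$ on $\Lambda^+$ shrinks by a factor $2/3$ every $j_0$ steps, while its minimum does not decrease. It follows that
$$E_{kj_0}(0)\le(e-1)(2/3)^{k-1}\le3(2/3)^k.$$
By (6) with $\tau=0$,
$$\sum_{(k+1)j_0\le j<(k+2)j_0}\kappa_j\le\frac2\nu\sqrt{3j_0(2/3)^k}\le20\sqrt K\,(2/3)^{k/2}\frac R{\nu^2}.$$
The terms with $k\ge2L$ sum to $O(R/\nu^2)$. For $j<(2L+1)j_0$, we sum the first claim as a harmonic series. ∎

### B.2 Proof of Theorem 3.1

Replace $\mu_t$ by $\mu'_t$ for one value of $t$ at a time. By (5) and Lemma A.1, each replacement changes $\log\mathbb Ef(\lambda^T)$ by at most
$$4\eta\,\mathrm{TV}(\mu_t,\mu'_t)\,\kappa_{T-t+1}.$$
Take $f=\mathbb 1_A+\delta$ and let $\delta\to0$. Both claims follow from Proposition B.1, since $\eta/\nu^2=1/(\eta\sigma^2)$. ∎

### B.3 Proof of Theorem 3.2

The full-batch case is Theorem 3.1(b) with $m=n$.

For sampled batches, take $f=\mathbb 1_A+\delta$ and put $\ell=\log(1+1/\delta)$. Lemma A.2 with $\tau=0$ and $E=\ell$ gives $\|\nabla U_j\|_*\le2\sqrt\ell/\nu$ for all $j$.

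Change the laws of the $Tb$ draws from $\mu_D$ to $\mu_{D'}$, one draw at a time. For a draw at step $t=T-j+1$, condition on all other draws and on $Z_1,\dots,Z_{t-1}$. Let $\phi(r)$ be the conditional expectation of $f(\lambda^T)$ when this draw equals $r$. By (5), the oscillation of $\log\phi$ is at most
$$a_j=\frac{4\eta}b\min\Big\{\kappa_j,\frac{2\sqrt\ell}\nu\Big\}\le\frac{8\sqrt\ell}{\sigma_{\rm sgd}}\le1.$$
Since $\mathrm{TV}(\mu_D,\mu_{D'})\le1/n$,
$$\int\phi\,d\mu_D\le\Big(1+\frac{e^{a_j}-1}n\Big)\int\phi\,d\mu_{D'}\le e^{2a_j/n}\int\phi\,d\mu_{D'}.$$
Over all draws, the exponents add up to at most $(8\eta/n)\sum_j\kappa_j\le\varepsilon$. Therefore $P(A)+\delta\le e^\varepsilon(P'(A)+\delta)$. ∎

## C LOWER BOUND PROOFS

### C.1 Proof Outline

The proof of Theorem 4.1 has three steps:

1. construct a family of polytopes defined by pairwise differences;
2. prove the lower bound for an ideal process confined to these polytopes;
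3. obtain that process as a limit of DP2DP runs.

#### C.1.1 The polytopes

Set
$$M=\lfloor\log_8K\rfloor,\quad W=2M^2,\quad T_0=MW,\quad A^2=48\sum_{k\ge1}k^62^{1-k},\quad\gamma=\frac1{24AW}.$$
For a level $i\in[M]$ and a phase $p\in[M]$, choose a block $B_{i,p}\subset[K-1]$ of size $2^{M-i}4^p$. We require that blocks of different levels be disjoint and that $B_{i,p}\subset B_{i,p+1}$. This uses fewer than $8^M$ indices, so it is possible.

Consider vectors $x\in\mathbb R^{K-1}$ that equal a constant $x_{[i]}$ on each $B_{i,p}$ and vanish elsewhere. Put $x_{[0]}=0$. Let $\mathcal P_p$ be the set of such vectors that satisfy
$$|x_{[i]}-x_{[j]}|\le c_{|i-j|}\quad(0\le i,j\le M),\qquad\text{where }c_k=\frac k{k+1}.$$
Then $0\in\mathcal P_p\subset[-1,1]^{K-1}$. Let $v^p$ be the vector equal to $\gamma i$ on $B_{i,p}$ and to zero elsewhere.

The largest entry of $v^p$ is $M\gamma$. Even so, a step along $-v^p$ leaves $\mathcal P_p$ by only $O(\gamma|x|)$.

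**Lemma C.1.** *For every $x\in\mathcal P_p$ there is a vector $h$ such that $x-4v^p+h\in\mathcal P_p$ and $|h|\le4A\gamma|x|$.*

*Proof.* The function $(i,j)\mapsto c_{|i-j|}$ is a metric. Define
$$x'_{[i]}=\max_{0\le j\le M}\big\{x_{[j]}-4\gamma j-c_{|i-j|}\big\}.$$
This function of $i$ is 1-Lipschitz for that metric, and $x_{[i]}-4\gamma i\le x'_{[i]}\le x_{[i]}$. In particular $x'_{[0]}=0$, so $x'\in\mathcal P_p$. Put $h=x'-x+4v^p$, which is nonnegative.

Suppose $h_{[i]}>0$. Let $j$ attain the maximum, and put $k=i-j$. Since $x\in\mathcal P_p$, we have $h_{[i]}\le4\gamma k$, so $k\ge1$. Comparing the index $j$ with $j+1$ in the maximum gives
$$x_{[j]}-x_{[j+1]}\ge c_k-c_{k-1}-4\gamma=\frac1{k(k+1)}-4\gamma\ge\frac1{4k^2},$$
because $16\gamma\le M^{-2}$. Hence
$$h_{[i]}\le16\gamma k^3\,(x_{[j]}-x_{[j+1]}).$$
Write $m_i=|B_{i,p}|$, so that $m_i=2^{1-k}m_{j+1}$. Summing over all possible pairs $(j,k)$,
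$$|h|^2\le256\gamma^2\sum_{k\ge1}k^62^{1-k}\sum_{j=0}^{M-1}m_{j+1}(x_{[j]}-x_{[j+1]})^2.$$
The inner sum is at most $3|x|^2$. Thus $|h|^2\le16A^2\gamma^2|x|^2$. ∎

#### C.1.2 The ideal process

Call a half-space *elementary* if it has the form $\{x_k-x_l\le a\}$ or $\{\pm x_k\le a\}$ with $a\in[0,1]$. Projections on elementary half-spaces preserve the cube $[-4,4]^{K-1}$.

Cyclic projections on finitely many closed half-spaces with a common point converge to a point of their intersection (Bregman, 1965). The convergence is uniform on compact sets, since all the maps are nonexpansive. We use two such limits.

- The set $\mathcal P_p$ is an intersection of elementary half-spaces. The corresponding limit $\Psi_p$ is nonexpansive, takes values in $\mathcal P_p$, and fixes every point of $\mathcal P_p$.
- The map $\mathrm{Av}_p$ that averages each block $B_{i,p}$ is the limit for the half-spaces $\{x_k\le x_l\}$ with $k,l$ in a common block. Indeed, these projections preserve block sums.

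The process starts at $x_0=0$ and has $T_0$ rounds. Round $t$ belongs to phase $p=p(t)=\lceil t/W\rceil$, and we write $v_t=v^{p(t)}$. A round has three parts.

1. Set $\tilde x_t=\mathrm{Av}_p\,x_{t-1}$.
2. From $\tilde x_t-v_t$, run for unit time a Brownian motion with covariance $\varsigma^2I$ and drift $\theta_t$, reflected coordinatewise in $[-4,4]$. Call the endpoint $y_t$.
3. Set $x_t=\Psi_p(y_t)$.

We compare two runs. Under $\mathbb E$, all drifts vanish. Under $\mathbb E'$, we take $\theta_t=M\gamma\,e_{k^*}$ for $t\le T_0/2$ and $\theta_t=0$ afterwards, where $k^*\in B_{M,1}$ is fixed.

**Lemma C.2.** *Let $f(x)=\exp(\langle v^M,x\rangle/\varsigma^2)$. For all sufficiently small $\varsigma$,*
$$\log\frac{\mathbb E'f(x_{T_0})}{\mathbb Ef(x_{T_0})}>\frac{T_0M^2\gamma^2}{8\varsigma^2}.$$

*Proof.* In this proof, the constants in $O(\cdot)$ may depend on $K$ but not on $\varsigma\le1$. Put $\xi_t=y_t-\tilde x_t$ and $w_t=x_t-y_t$.

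Inside a phase, $\tilde x_t=x_{t-1}$. When a new phase begins, averaging divides the block values by four and halves the norm. In both cases $\tilde x_t\in\mathcal P_{p(t)}$ and $\langle v_t,\tilde x_t\rangle=\langle v_{t-1},x_{t-1}\rangle$. Hence
$$\langle v^M,x_{T_0}\rangle=\sum_t\langle v_t,\xi_t+w_t\rangle.\tag{10}$$
Since $\Psi_p$ fixes $\tilde x_t$, we have $|x_t-\tilde x_t|\le|\xi_t|$. Therefore
$$|w_t|\le2|\xi_t|,\qquad|\tilde x_t|\le\sum_{t'<t}2^{-(p(t)-p(t'))}|\xi_{t'}|.\tag{11}$$

*Contribution of the constraints.* Apply Lemma C.1 to $\tilde x_t$ and put $u=4v_t-h$. The map $\Psi_p$ fixes $\tilde x_t-u$, so $|\xi_t+w_t+u|\le|\xi_t+u|$. Expanding the squares gives $\langle u,w_t\rangle\le|\xi_t|^2/2$. Thus
$$\langle v_t,w_t\rangle\le\tfrac18|\xi_t|^2+2A\gamma\,|\tilde x_t|\,|\xi_t|.$$
For each $t$ we have $\sum_{t'}2^{-|p(t)-p(t')|}\le3W$. So (11) gives $\sum_t|\tilde x_t||\xi_t|\le\frac{3W}2\sum_t|\xi_t|^2$. By the choice of $\gamma$, every path satisfies
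$$\sum_t\langle v_t,w_t\rangle\le\tfrac14\sum_t|\xi_t|^2.\tag{12}$$

*Upper bound without drift.* The transition density of reflected Brownian motion on $[-4,4]$ is a sum of Gaussian densities over the mirror images of the endpoint. There is one image in each interval $[-4,4]+8l$, $l\in\mathbb Z$. Each image is at least as far from the start as the endpoint is, and at distance at least $8(|l|-1)$ from the start. For $\varsigma\le1$, the density is therefore at most six times the free Gaussian density.

Let $\varphi$ be the density of $\mathcal N(0,\varsigma^2I)$. The joint density of $(\xi_t)$ is then at most $6^{KT_0}\prod_t\varphi(\xi_t+v_t)$. By (10) and (12),
$$f(x_{T_0})\prod_t\varphi(\xi_t+v_t)\le e^{-\sum_t|v_t|^2/(2\varsigma^2)}\prod_te^{|\xi_t|^2/(4\varsigma^2)}\varphi(\xi_t).$$
The last product integrates to $2^{(K-1)T_0/2}$. Hence
$$\log\mathbb Ef(x_{T_0})\le-\sum_t\frac{|v_t|^2}{2\varsigma^2}+O(1).$$

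*Lower bound with drift.* Restrict to the event that $|\xi_t|\le\varsigma$ for all $t$. On this event $|x_{T_0}|\le T_0\varsigma$, so $\log f(x_{T_0})\ge-O(1/\varsigma)$.

Each Brownian motion then starts and ends in $[-2,2]^{K-1}$. For small $\varsigma$, a Brownian bridge between two such points avoids the walls with probability at least $1/2$. So the conditional density of $\xi_t$ on this event is at least $\frac12\varphi(\xi_t+v_t-\theta_t)$. It follows that
$$\log\mathbb E'f(x_{T_0})\ge-\sum_t\frac{|v_t-\theta_t|^2}{2\varsigma^2}-O(1/\varsigma).$$
For $t\le T_0/2$ we have $|v_t-\theta_t|^2=|v_t|^2-M^2\gamma^2$. The log-ratio is therefore at least $T_0M^2\gamma^2/(4\varsigma^2)-O(1/\varsigma)$. ∎

### C.2 Proof of Theorem 4.1

Fix $\varsigma$ as in Lemma C.2, and write $C=C_\lambda$. Replace $\Psi_p$ and $\mathrm{Av}_p$ by finitely many elementary projections. The inequality of Lemma C.2 is strict and $f$ is continuous, so the inequality survives if we use enough projections. We now realize this finite process by DP2DP, with $\sigma=C\varsigma/8$ and $\beta=\eta\to0$.

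**Coordinates.** For $k<K$, write $\lambda^{(1)}_k=C/2+Cx_k/8$, so that $x\in[-4,4]^{K-1}$. We say that the other multipliers are *at rest* when
$$\lambda^{(2)}_k=0\quad(k<K),\qquad\lambda^{(1)}_K=0,\qquad\lambda^{(2)}_K=C.$$
The initial point has $x=0$ and the other multipliers at rest.

**Batches.** Let $b=2Kg$, where the integer $g$ is chosen below. The *idle batch* contains:

- for each $k\in[K]$, $g$ records of group $1$ with score $e_k$;
- $Kg$ records of group $-1$ with score $e_K$.

For $k\ne l$ and $|a|\le1/2$, the batch $\mathcal B(k,l,a)$ is obtained from the idle batch by changing the score $e_k$ in group $1$ to $(\frac12+a)e_k+(\frac12-a)e_l$.

Since $C\le1/16$, every record puts softmax weight at most $Ke^{-1/(8\beta)}$ outside the support of its score. We use $O(\eta^{-2})$ steps, so the total effect of these weights vanishes in the limit. We omit them below.

In all these batches, $d_k\ge0$ for $k<K$ and $d_K\le2/K-1$. As $\rho=1/K$ and $K\ge8$, each multiplier other than $x$ is pushed toward its resting wall by at least $\eta/K$ per step.

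**Projections and translations.** First ignore the noise. A step with $\mathcal B(k,l,a)$ lowers $z_k$ and raises $z_l$ by
$$\frac\eta K\cdot\frac1{1+e^{-(z_k-z_l-a)/\beta}},$$
except that $z_K$ remains equal to $-C$.

Let $|a|\le2C$ and perform $\lceil K/\eta\rceil$ such steps. While $z_k-z_l-a$ is positive, it falls by at least $\eta/(2K)$ per step. Once it is below $-\sqrt\eta$, the remaining motion is exponentially small. So any elementary projection is a uniform limit of such stretches. Half-spaces that involve a single coordinate are obtained with $k=K$ or $l=K$.

With $a=-1/2$ and one of the two indices equal to $K$, the batch moves one coordinate at the constant speed $\eta/K$. This realizes the translations by $-v_t$.

Each of these operations takes $O(1/\eta)$ steps. By Euclidean nonexpansiveness, the noise adds at most $2K\nu^2$ per step to the mean squared distance from the noiseless run. Its total contribution is $O(\eta)$.

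**Brownian motion.** Perform $\lceil\eta^{-2}\rceil$ idle steps. Each $x_k$ then follows a clipped Gaussian walk whose steps have standard deviation $\eta\varsigma$. These walks converge in law to the reflected Brownian motion of the ideal process. This follows from Donsker's theorem and the continuity of the two-sided Skorokhod map in the uniform norm (Kruk et al., 2007). The other multipliers are clipped walks with restoring drift and noise both of order $\eta$. They end within $O(\eta)$ of rest in probability.

To produce the drift $\theta_t$, change the scores of
$$u=b\eta CM\gamma/16$$
records of group $1$ from $e_K$ to $e_{k^*}$, in every idle batch of the first $T_0/2$ rounds. This adds $2u\eta/b$ per step to $\lambda^{(1)}_{k^*}$, which amounts in the limit to $M\gamma$ per round in $x_{k^*}$. We let $\eta\to0$ through values for which $u/g=\eta KCM\gamma/8$ is rational, and we take $g$ to be any multiple of its denominator.

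**Conclusion.** There are finitely many operations, and each limit depends continuously on its starting point. So the outputs of the two DP2DP runs converge in law to those of the two finite processes. For small $\eta$, the inequality of Lemma C.2 therefore holds for DP2DP itself. We also have $R\le2C$, and all modified batches occur in the first $2T/3$ steps.

Let the same $u$ records fill the modified positions in all these batches, and change these records one at a time. One of the $u$ changes increases $\log\mathbb Ef$ by at least
$$\frac1u\cdot\frac{T_0M^2\gamma^2}{8\varsigma^2}=\frac{T_0M\gamma}{32}\cdot\frac C{b\eta\sigma^2}=\frac{M^2}{768A}\cdot\frac C{b\eta\sigma^2}.$$
The pure privacy loss is at least the change in $\log\mathbb Ef$. This proves (b).

For (a), regard every position in every batch as a separate record, so that the run is a single pass. The change just found splits into at most $T$ changes of one record. Each occurs at a step $T-j+1$ with $j\ge T/3$. One of them has at least a fraction $1/T\ge1/(3j)$ of the loss above.

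Finally, the two output laws do not depend on $g$. Taking $g$ large makes $C/(b\eta\sigma^2)$ as small as desired. ∎

### C.3 Proof of Theorem 4.2

Write $C=C_\lambda$ and $k=\lceil10/\varepsilon_0\rceil$, so that $k\le n$. The datasets $D_+$ and $D_-$ have $n$ records per group. All scores equal $e_K$, except that in $D_\pm$, $k$ records of group $\pm1$ have score $e_1$. The two datasets differ in $2k$ records.

A record with score $e_l$ gives every other class a softmax weight of at most $e^{-3/(8\beta)}\le1/(4nK)$. Let $\zeta=2s\,(q_r)_1$ for a draw $r$ from $\mu_{D_+}$. At every $\lambda\in\Lambda$,
$$\mathbb E\zeta\ge\frac{3k}{4n}-\frac1{4n}\ge\frac k{2n},\qquad\mathbb E\zeta^2\le\frac{3k}n.$$

Let $a_t$ be the first coordinate of $\lambda^{(1)}$ at time $t$, and put $y_t=C-a_t\ge0$. Projection does not increase the distance to $C$. Under $D_+$, with either sampled or full batches, we therefore have
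$$\mathbb Ey_{t+1}^2\le\mathbb Ey_t^2-\frac{\eta k}n\,\mathbb Ey_t+\frac{3\eta^2k}n+\nu^2.$$
Summing over $t$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ey_t\le\frac C{k\varepsilon_0}+3\eta\le\frac C5.$$
Under $D_-$, the same argument applies with $y_t=a_t$.

Hence, for some $T$, the two expectations of $a_T\in[0,C]$ differ by more than $C/2$. The two output laws are then at total variation distance more than $1/2$.

Under $(\varepsilon,\delta)$-privacy, adjacent datasets give laws at total variation distance at most $\varepsilon+\delta$. Thus $2k(\varepsilon+\delta)\ge1/2$. The theorem follows from $k\le11/\min\{\varepsilon_0,1\}$. ∎
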